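# W-LALM Revisited: Strong Convergence, Exact Step Sizes, and Last-Iterate Rates in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein linearized augmented Lagrangian method (W-LALM) minimizes a composite functional of a probability law under linear expectation constraints. Its existing theory gives weak convergence and a best-iterate $O(1/\varepsilon)$ complexity for the squared Karush–Kuhn–Tucker (KKT) residual. We strengthen the step-size range, the rate, and the topology. First, W-LALM converges on all instances exactly when $\gamma L\le1$ and $2\gamma L+3\gamma\rho\|A\|^2<4$. Throughout this region the squared residual of the last iterate is $o(1/k)$, and it is $o(1/k^2)$ for translation-invariant regularizers such as the entropy. Second, the iterates converge strongly, in $W_2$, whenever the regularizer is a nonnegative multiple of the entropy plus a functional that is monotone in the convex order. Neither strong convexity nor additional moments are needed. A counterexample shows that strong convergence can fail for general regularizers. Finally, adding one scalar dilation per iteration gives $W_2$ convergence and last-iterate $O(1/\sqrt\varepsilon)$ complexity under the original assumptions alone.

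## 1 Introduction

Calibrating a distribution to prescribed moments leads to the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \Phi(\mu):=\int V\,\mathrm d\mu+\mathcal H(\mu)\quad\text{subject to}\quad \mathcal C(\mu):=\int Ax\,\mathrm d\mu(x)-b=0. \tag{1}$$

Here $A\in\mathbb R^{m\times d}$, the potential $V$ is convex and $L$-smooth, and $\mathcal H$ is convex along generalized geodesics. Anonymous (2026) introduced W-LALM for (1). An iteration consists of an explicit transport step of size $\gamma$, an unconstrained Jordan–Kinderlehrer–Otto (JKO) step for $\mathcal H$, and a multiplier update with penalty $\rho$. Their main theorem states that if

$$\gamma L+\tfrac34\gamma\rho\|A\|^2<1, \tag{2}$$

then the iterates converge weakly to a saddle point. They also show that the smallest squared KKT residual among the first $k$ iterates is $o(1/k)$.

Weak convergence allows a vanishing amount of mass to carry part of the second moment to infinity. It therefore does not guarantee that the covariance of the computed law converges to that of the solution. The same limitation is present without constraints. In the absence of strong convexity, the theorems for the proximal point method (Naldi & Savaré, 2021) and for Wasserstein proximal gradient (WPG; Di Marino et al., 2025) give convergence in $W_p$ only for $p<2$. Cherf et al. (2026) recently proved that the JKO map is nonexpansive, a property that again leads to weak convergence. In Hilbert spaces, strong convergence can fail (Baillon, 1978; Güler, 1991; Hundal, 2004).

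Faster rates are known in neighboring settings. Ushiyama et al. (2026) accelerate the objective gap of WPG, with any constraints placed inside the proximal step. In linear spaces, the anchored iteration of Halpern (1967) converges strongly (Wittmann, 1992) and has an $O(1/k)$ residual (Lieder, 2021). It has been applied to Euclidean primal–dual methods (Sun et al., 2024; Liu et al., 2026). For measures, Boţ et al. (2026) obtain residual decay for Tikhonov-regularized monotone flows and study a Halpern-type iteration whose limit is a Dirac mass. The Hilbert-space results do not apply directly to (1), since functionals such as the entropy are not convex when lifted to random variables.

We address two questions: *when does W-LALM converge in the Wasserstein metric itself, and which step sizes and last-iterate rates does it admit?* Table 1 summarizes the answers, which hold on the region

$$\gamma L\le1,\qquad \delta:=1-\tfrac12\gamma L-\tfrac34\gamma\rho\|A\|^2>0. \tag{3}$$

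**Table 1:** Guarantees for (1) without strong convexity.

| Method | Regularizer | Steps | Convergence | Squared KKT residual |
|---|---|---|---|---|
| W-LALM (Anonymous, 2026) | general | (2) | weak | $o(1/k)$, best iterate |
| W-LALM, Thm. 4.1 | general | (3), exact | weak; strong can fail | $o(1/k)$, last iterate |
| W-LALM, Thm. 4.1 | translation invariant | (3) | weak; strong can fail | $o(1/k^2)$, last iterate |
| W-LALM, Thm. 4.2 | entropy + convex-order monotone | (3) | **strong** | $o(1/k)$, last iterate |
| Anchored W-LALM, Thm. 4.4 | general | (3) | **strong** | $O(1/k^2)$, last iterate |

**Contributions.**

- **Exact step sizes and last-iterate rates.** We enlarge (2) to (3), prove that neither inequality in (3) can be relaxed, and bound the residual at the last iterate.
- **Strong convergence of the unmodified method.** We prove $W_2$ convergence for a class containing all sums of convex potential energies, convex interaction energies, and entropy. With $A=0$, this applies to WPG and to the proximal point method. We also show that the standing assumptions alone do not suffice.
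- **Strong convergence and acceleration in general.** An anchored variant with the same JKO step converges in $W_2$ to the solution of least second moment, with complexity $O(1/\sqrt\varepsilon)$.

**Organization.** Sections 2 and 3 give the setting and the algorithms. Section 4 states the convergence theorems, Section 5 states the counterexamples, and Section 6 concludes. The proofs are in the appendix.

## 2 Wasserstein geometry and standing assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathcal P_2=\mathcal P_2(\mathbb R^d)$, and $\Gamma_o(\mu,\nu)$ for the set of optimal plans.

**Generalized geodesics.** Consider a law on triples $(z,x,y)$ whose $(z,x)$- and $(z,y)$-marginals belong to $\Gamma_o(\eta,\mu)$ and $\Gamma_o(\eta,\nu)$. The laws of $(1-t)x+ty$ form a generalized geodesic from $\mu$ to $\nu$ with base $\eta$. Convexity along generalized geodesics means that for all $\eta,\mu,\nu\in\operatorname{dom}\mathcal H$, the functional is at most $(1-t)\mathcal H(\mu)+t\mathcal H(\nu)$ along one such curve.

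**Weak and strong convergence.** We write $\mu_k\rightharpoonup\mu$ for convergence in the space $\mathcal P_2^w$ of Naldi & Savaré (2021). This is narrow convergence with bounded second moments. Strong convergence means $W_2(\mu_k,\mu)\to0$.

**Convex order and entropy.** We write $\mu\preceq\nu$ if $\int\phi\,\mathrm d\mu\le\int\phi\,\mathrm d\nu$ for all convex Lipschitz $\phi$. A functional $\mathcal G:\mathcal P_2\to(-\infty,+\infty]$ is *convex-order monotone* if $\mu\preceq\nu$ implies $\mathcal G(\mu)\le\mathcal G(\nu)$. We set $\operatorname{Ent}(\mu)=\int p\log p$ if $\mu$ has density $p$, and $\operatorname{Ent}(\mu)=+\infty$ otherwise.

Let $\mathcal L(\mu,\lambda)=\Phi(\mu)+\langle\lambda,\mathcal C(\mu)\rangle$. Our standing hypotheses are those of Anonymous (2026).

**Assumption 2.1.**

1. *$V$ is convex and has an $L$-Lipschitz gradient.*
2. *$\mathcal H$ is proper, $W_2$-lower semicontinuous and convex along generalized geodesics, and its domain is dense in $\mathcal P_2$.*
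3. *There is a saddle point, that is, a pair $(\mu^\star,\lambda^\star)$ with $\mathcal C(\mu^\star)=0$ and $\Phi^\star:=\Phi(\mu^\star)\le\mathcal L(\nu,\lambda^\star)$ for all $\nu\in\mathcal P_2$.*

## 3 W-LALM and its anchored variant

**Algorithm 1.** Choose $(\mu_0,\lambda_0)\in\mathcal P_2\times\mathbb R^m$, parameters $\gamma,\rho>0$, and factors $\theta_k\in(0,1]$. For $k=0,1,\dots$:

1. Set $\bar\mu_k=(\theta_k\mathrm{Id})_\#\mu_k$ and $\bar\lambda_k=\theta_k\lambda_k$.
2. Set $\widehat\lambda_k=\bar\lambda_k+\rho\,\mathcal C(\bar\mu_k)$ and $P_k(x)=x-\gamma(\nabla V(x)+A^\top\widehat\lambda_k)$.
3. Set $\eta_{k+1}=(P_k)_\#\bar\mu_k$, and let $\mu_{k+1}$ minimize $\mathcal H+\frac1{2\gamma}W_2^2(\cdot,\eta_{k+1})$.
4. Set $\lambda_{k+1}=\bar\lambda_k+\rho\,\mathcal C(\mu_{k+1})$.

The choice $\theta_k\equiv1$ is *W-LALM*. We call the choice $\theta_0=1$, $\theta_k=k/(k+1)$ for $k\ge1$ *anchored W-LALM*. It is Halpern's iteration with anchor $(\delta_0,0)$ and an arbitrary initial pair.

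We use the residual of Anonymous (2026). A plan $\pi_k\in\Gamma_o(\eta_k,\mu_k)$ induces a plan-valued subgradient of $\mathcal H$ at $\mu_k$, namely the law of $(y,(z-y)/\gamma)$ (Ambrosio et al., 2008, Lemma 10.3.4). The corresponding squared KKT residual is

$$\mathcal R_k^2=|\mathcal C(\mu_k)|^2+\int\Big|\frac{z-y}\gamma+\nabla V(y)+A^\top\lambda_k\Big|^2\,\mathrm d\pi_k(z,y). \tag{4}$$

*Remark 3.1.* If the optimal plan is not unique, we use the one selected in Lemma C.1. The iterates do not depend on this selection. An $\varepsilon$-KKT point is defined by the existence of one subgradient with squared residual at most $\varepsilon$, so $\mathcal R_k^2\le\varepsilon$ certifies that $(\mu_k,\lambda_k)$ is such a point.

## 4 Convergence and complexity analysis

### 4.1 Full-sequence convergence and last-iterate rates

Outside (2), the Lyapunov inequality of Anonymous (2026) no longer gives descent. We supplement it with an estimate that compares consecutive iterations. This estimate makes the error in the Lyapunov inequality summable and also yields a monotone bound on the residual.

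**Theorem 4.1 (Convergence and last-iterate rates).** *Under Assumption 2.1 and (3), the W-LALM iterates have the following properties.*

1. *There is a saddle point $(\mu^\infty,\lambda^\infty)$ with $\mu_k\rightharpoonup\mu^\infty$ and $\lambda_k\to\lambda^\infty$.*
2. *$\sum_k\mathcal R_k^2<\infty$, $\ \mathcal R_k^2=o(1/k)$, and $|\Phi(\mu_k)-\Phi^\star|=o(k^{-1/2})$.*
3. *If $\mathcal H$ is invariant under translations by vectors in the range of $A^\top$, then $\mathcal R_k^2=o(1/k^2)$ and $|\Phi(\mu_k)-\Phi^\star|=o(1/k)$.*

### 4.2 Strong convergence

To pass from weak to strong convergence, we must control the tails of the iterates. We do so by testing the JKO optimality condition with perturbations that decrease the law in the convex order.

**Theorem 4.2 (Strong convergence of W-LALM).** *Suppose that Assumption 2.1 and (3) hold and that*

$$\mathcal H=\mathcal G+\beta\operatorname{Ent},$$

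*where $\mathcal G$ is convex-order monotone and $\beta\ge0$. (For $\beta=0$ this means $\mathcal H=\mathcal G$.) Then for every initial pair, the W-LALM iterates satisfy $W_2(\mu_k,\mu^\infty)\to0$.*

In particular, for $\mathcal H=\beta\operatorname{Ent}$, the regularizer of the calibration problem in Anonymous (2026), the unmodified method converges in $W_2$ and $\mathcal R_k^2=o(1/k^2)$.

*Remark 4.3.* A functional is *totally convex* if it is convex along the interpolation induced by every coupling. Convex potential and interaction energies are examples. Every lower semicontinuous totally convex $\mathcal G$ is convex-order monotone. Indeed, if $\mu\preceq\nu$, Strassen's theorem gives $X\sim\mu$ and $Y_1,Y_2,\ldots\sim\nu$ that are conditionally i.i.d. given $X$, with conditional mean $X$. Their averages converge to $X$ in $L^2$, and $\mathcal G$ is at most $\mathcal G(\nu)$ at the law of each average.

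For $d\ge2$, every real-valued continuous geodesically convex functional is totally convex (Cavagnari et al., 2023, Section 9). In these dimensions, Theorem 4.2 therefore covers every real-valued continuous $\mathcal H$ allowed by Assumption 2.1, with or without added entropy.

### 4.3 Anchoring

The anchored method needs no additional structure. Put $N(\mu,\lambda)=\int|x|^2\,\mathrm d\mu+\frac\gamma\rho|\lambda|^2$.

**Theorem 4.4 (Anchored W-LALM).** *Under Assumption 2.1 and (3), there is a unique saddle point $(\mu^\dagger,\lambda^\dagger)$ minimizing $N$. The anchored iterates satisfy*

$$W_2(\mu_k,\mu^\dagger)\to0,\qquad\lambda_k\to\lambda^\dagger,\qquad|\Phi(\mu_k)-\Phi^\star|=O(1/k),$$

*and, for every $k\ge1$,*

$$\mathcal R_k^2\le\frac{68\big(\sqrt{N(\mu_0,\lambda_0)}+\sqrt{N(\mu^\dagger,\lambda^\dagger)}\big)^2}{\min\{\gamma^2,\gamma\rho\}\;k^2}. \tag{5}$$

*Thus every iterate after the first $O(1/\sqrt\varepsilon)$ is an $\varepsilon$-KKT point.*

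## 5 Counterexamples

The next two results show that Theorem 4.1(1) is sharp in its step sizes and that its weak convergence cannot be upgraded to strong convergence.

**Theorem 5.1 (Necessity of the step-size condition).** *Suppose that given values of $\gamma,\rho,L,\|A\|$ violate (3). Then there are an instance with these values, satisfying Assumption 2.1 with $d=m=1$, and an initial pair for which W-LALM does not converge weakly to a saddle point.*

The restriction $\gamma L\le1$ differs from the Euclidean case, where forward–backward splitting converges for $\gamma L<2$.

**Theorem 5.2 (Failure of strong convergence).** *Let $d=m=1$, $V=0$, $A=1$, and $\gamma,\rho>0$. There are $b\in\mathbb R$ and a $W_2$-Lipschitz, translation-invariant $\mathcal H$ satisfying Assumption 2.1, and an initial pair, for which the W-LALM sequence $(\mu_k)$ has no $W_2$-convergent subsequence.*

This sequence is also a proximal point sequence for $\mathcal H$, so the weak convergence theorem of Naldi & Savaré (2021) cannot be upgraded either. Combined with Remark 4.3, the example gives a dichotomy: under (3), W-LALM converges strongly for all real-valued continuous regularizers if and only if $d\ge2$.

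## 6 Conclusion

Condition (3) is the exact convergence region of W-LALM, and last-iterate rates hold throughout it. Convergence is strong for potential, interaction and entropic regularizers, but not in general. Anchoring gives strong convergence and $O(1/\sqrt\varepsilon)$ complexity for all regularizers. Our analysis assumes exact JKO steps and gives no rate in $W_2$. It leaves open whether the unmodified method converges strongly for other internal energies, such as those of porous-medium type.

## A Guide to the appendix

Appendix B lists the known results we use and fixes a normalization. Appendix C proves Theorems 4.1, 4.2 and 4.4. Appendix D proves Theorems 5.1 and 5.2.

## B Wasserstein preliminaries

**Normalization.** Replace $(V,\mathcal H,A,b,\lambda)$ by $(\gamma V,\gamma\mathcal H,\sqrt{\gamma\rho}A,\sqrt{\gamma\rho}\,b,\sqrt{\gamma/\rho}\,\lambda)$. This turns Algorithm 1 into the same algorithm with $\gamma=\rho=1$. It preserves the measures $\mu_k$ and the function $N$, and multiplies the two terms of (4) by $\gamma\rho$ and $\gamma^2$. **From now on, $\gamma=\rho=1$.** Condition (3) becomes

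$$L\le1,\qquad\delta=1-\tfrac L2-\tfrac34\|A\|^2>0.$$

It implies that $\|A\|^2<4/3$ and that $\mathrm{Id}-\nabla V$ is the 1-Lipschitz gradient of a convex function.

**Lemma B.1 (Known facts).** *Under Assumption 2.1, the following hold.*

1. (Naldi & Savaré, 2021, Theorem 6.6.) *For each $\eta\in\mathcal P_2$, the functional $\mathcal H+\frac12W_2^2(\cdot,\eta)$ has a unique minimizer $\mu^+$. For all $\nu\in\operatorname{dom}\mathcal H$,*
$$W_2^2(\mu^+,\nu)\le W_2^2(\eta,\nu)-W_2^2(\eta,\mu^+)-2[\mathcal H(\mu^+)-\mathcal H(\nu)]. \tag{6}$$
2. (Cherf et al., 2026, Lemma 3.8.) *Convexity along generalized geodesics extends to all bases in $\overline{\operatorname{dom}\mathcal H}=\mathcal P_2$.*
3. (Naldi & Savaré, 2021, Corollary 3.6, Theorems 4.2 and 5.1.) *Bounded sequences in $\mathcal P_2$ have weakly convergent subsequences. Along weakly convergent sequences, $\mathcal C$ is continuous, and $\Phi$ and the second moment are lower semicontinuous. If $\mu_n\rightharpoonup\mu$, then for all $\nu$,*
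$$W_2^2(\mu,\nu)+\liminf_nW_2^2(\mu_n,\mu)\le\liminf_nW_2^2(\mu_n,\nu). \tag{7}$$
4. (Ambrosio et al., 2008, Proposition 7.1.5.) *Narrow convergence with uniformly integrable second moments implies convergence in $W_2$.*

**Random variables.** For square-integrable random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Inside an expectation, $\langle\cdot,\cdot\rangle$ is the Euclidean product. We write $\mathcal H(X)$ and $\mathcal C(X)$ for the values at the law of $X$, and set $\mathbf AX=A\,\mathbb EX$.

Call $v$ a *proximal subgradient at $X$* if $\mathcal H(X)<\infty$ and

$$\mathcal H(Y)\ge\mathcal H(X)+\langle v,Y-X\rangle-\tfrac12\|Y-X\|^2\qquad\text{for all }Y\in L^2. \tag{8}$$

Call $(X,Y)$ a *convex pair* if $\mathcal H$ is finite at both and $\mathcal H((1-t)X+tY)\le(1-t)\mathcal H(X)+t\mathcal H(Y)$ for $t\in[0,1]$. For such a pair, applying (8) to $(1-t)X+tY$ and letting $t\downarrow0$ gives

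$$\mathcal H(Y)\ge\mathcal H(X)+\langle v,Y-X\rangle. \tag{9}$$

If $v'$ is also a proximal subgradient at $Y$, adding two such inequalities gives

$$\langle v-v',X-Y\rangle\ge0. \tag{10}$$

## C Complete convergence analysis

Assumption 2.1 and (3) are in force throughout this appendix.

### C.1 Estimates common to both algorithms

We first realize all iterates on one probability space. The construction uses an observation of Salim et al. (2020): the forward map is an optimal transport map.

**Lemma C.1 (Coupling of the iterates).** *There are random vectors $X_k\sim\mu_k$ such that, with $\bar X_k=\theta_kX_k$, $Z_{k+1}=P_k(\bar X_k)$ and $v_k=Z_k-X_k$, the following hold for all $k\ge1$:*

1. *the law $\pi_k$ of $(Z_k,X_k)$ is optimal;*
2. *$v_k$ is a proximal subgradient at $X_k$;*
3. *$(X_k,X_{k+1})$ is a convex pair.*

*Proof.* The map $x\mapsto P_k(\theta_kx)$ is the gradient of a convex $C^1$ function $\psi$ of at most quadratic growth. By the Fenchel–Young inequality, every coupling of $\mu_k$ and $\eta_{k+1}$ satisfies
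$$\int\langle x,z\rangle\le\int\psi\,\mathrm d\mu_k+\int\psi^*\,\mathrm d\eta_{k+1}<\infty,$$
with equality exactly when $z=\nabla\psi(x)$ almost everywhere. Hence the only optimal coupling is given by $z=P_k(\theta_kx)$.

For $k\ge1$, both $\mu_k$ and $\mu_{k+1}$ lie in $\operatorname{dom}\mathcal H$. Lemma B.1(2) gives a law on triples $(z,x,y)$ that defines a generalized geodesic between them, with base $\eta_{k+1}$, along which the convexity inequality holds. Under this law $z=P_k(\theta_kx)$, by the previous paragraph. For $k=0$, glue the forward coupling to any plan in $\Gamma_o(\eta_1,\mu_1)$.

Let $(X_k)$ be a Markov chain whose consecutive pairs follow the $(x,y)$-marginals of these laws. Items 1 and 3 follow. Minimality in the JKO step and item 1 give
$$\mathcal H(Y)+\tfrac12\|Y-Z_k\|^2\ge\mathcal H(X_k)+\tfrac12\|X_k-Z_k\|^2$$
for all $Y$, which is (8). ∎

We enlarge the probability space by an independent uniform variable. Any plan with first marginal $\mu_k$ or $\bar\mu_k$ is then the law of $(X_k,Y)$ or $(\bar X_k,Y)$ for some $Y$.

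On $L^2\times\mathbb R^m$, define the Hilbert norm

$$\|(X,\lambda)\|_*^2=\|X\|^2-\tfrac12|\mathbf AX|^2+|\lambda|^2.$$

This quantity lies between $\frac13\|X\|^2+|\lambda|^2$ and $\|X\|^2+|\lambda|^2$. A *lifted step* from $(X,\lambda)$ to $(X^+,\lambda^+)$ with vector $v$ is the relation

$$X^+=X-\nabla V(X)-A^\top(\lambda+\mathcal C(X))-v,\qquad\lambda^+=\lambda+\mathcal C(X^+). \tag{11}$$

Put $u_k=(X_k,\lambda_k)$ and $\bar u_k=\theta_ku_k$. Iteration $k$ is a lifted step from $\bar u_k$ to $u_{k+1}$ with vector $v_{k+1}$.

The next lemma is a Hilbert-space computation. Its treatment of the constraint terms follows Anonymous (2026). The factor $3/4$ appears in the Euclidean analyses of He et al. (2020) and Li & Yan (2022).

**Lemma C.2 (Comparison of two steps).** *Consider two lifted steps. Denote the differences of their inputs, outputs and vectors by $(D,l)$, $(D^+,l^+)$ and $\Delta v$, and the difference of $\nabla V$ at their inputs by $G$. If $\langle\Delta v,D^+\rangle\ge0$, then*

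$$\|(D^+,l^+)\|_*^2+\tfrac\delta3\big(\|D^+-D\|^2+|\mathbf AD|^2+\|G\|^2\big)\le\|(D,l)\|_*^2. \tag{12}$$

*Proof.* Put $q=\mathbf AD$, $q^+=\mathbf AD^+$ and $n=\|D^+-D\|$. By (11), $\Delta v=D-D^+-G-A^\top(l+q)$ and $l^+=l+q^+$. Expanding $2\langle\Delta v,D^+\rangle\ge0$ gives
$$\|D^+\|^2+|l^+|^2\le\|D\|^2+|l|^2-n^2-2\langle G,D^+\rangle+|q^+|^2-2\langle q,q^+\rangle.$$
For the constraint terms, use $|q^+-q|\le\|A\|n$ and the identity
$$|q^+|^2-2\langle q,q^+\rangle=\tfrac12(|q^+|^2-|q|^2)+\tfrac34|q^+-q|^2-\tfrac14|q^++q|^2.$$
For $0<L\le1$, cocoercivity of $\nabla V$ gives
$$-2\langle G,D^+\rangle\le-\tfrac2L\|G\|^2+2\|G\|n\le\tfrac L2n^2-2\big(\|G\|-\tfrac L2n\big)^2.$$
The final bound is trivial for $L=0$. Therefore
$$\|(D,l)\|_*^2-\|(D^+,l^+)\|_*^2\ge\delta n^2+\tfrac14|q^++q|^2+2\big(\|G\|-\tfrac L2n\big)^2.$$
Now (12) follows from $\delta\le1$ and the bounds
$$|q|^2\le\tfrac12|q^++q|^2+\tfrac23n^2,\qquad\|G\|^2\le2\big(\|G\|-\tfrac L2n\big)^2+\tfrac12n^2.\qquad∎$$

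By Lemma C.1 and (10), inequality (12) applies to any two consecutive iterations.

Write $c_k=\mathcal C(\mu_k)$ and $\bar c_k=\mathcal C(\bar\mu_k)$, and define
$$r_k=\bar u_k-u_{k+1},\qquad e_k=\|r_k\|_*^2,\qquad w_k=v_k+\nabla V(X_k)+A^\top\lambda_k.$$
Then $\mathcal R_k^2=|c_k|^2+\|w_k\|^2$, and

$$\tfrac13\|X_{k+1}-\bar X_k\|^2+|c_{k+1}|^2\le e_k,\qquad|c_{k+1}-\bar c_k|^2\le4e_k. \tag{13}$$

For a saddle point $(\mu^\star,\lambda^\star)$, put
$$E(\mu,\lambda)=W_2^2(\mu,\mu^\star)+|\lambda-\lambda^\star|^2,\qquad E_k=E(\mu_k,\lambda_k),\qquad h_k=\mathcal L(\mu_k,\lambda^\star)-\Phi^\star\ge0.$$

**Lemma C.3 (One-step estimates).**

1. *$\mathcal R_{k+1}^2\le17e_k$.*
2. *$E_{k+1}+2h_{k+1}+|\bar c_k|^2\le E(\bar\mu_k,\bar\lambda_k)+|c_{k+1}-\bar c_k|^2$.*
3. *If $(\mu_k,\lambda_k)$ is bounded and $e_k\to0$, then $|\Phi(\mu_{k+1})-\Phi^\star|=O(\sqrt{e_k})$, and every weak cluster point is a saddle point.*

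*Proof.* (1) By (11),
$$w_{k+1}=(\mathrm{Id}-\nabla V)(\bar X_k)-(\mathrm{Id}-\nabla V)(X_{k+1})+A^\top(c_{k+1}-\bar c_k).$$
Thus $\|w_{k+1}\|\le\frac73\|X_{k+1}-\bar X_k\|$, and (13) gives the claim.

(2) We rederive the plan inequality of Anonymous (2026, Lemma C.5) under (3). Let $\nu\in\operatorname{dom}\mathcal H$, and couple $Y\sim\nu$ optimally with $\bar X_k$. Then
$$\begin{aligned}W_2^2(\eta_{k+1},\nu)-W_2^2(\eta_{k+1},\mu_{k+1})&\le\|Z_{k+1}-Y\|^2-\|Z_{k+1}-X_{k+1}\|^2\\&=W_2^2(\bar\mu_k,\nu)-\|X_{k+1}-\bar X_k\|^2\\&\quad-2\langle\nabla V(\bar X_k)+A^\top\widehat\lambda_k,\,X_{k+1}-Y\rangle.\end{aligned}$$
Convexity and $L\le1$ give $\langle\nabla V(x),x^+-y\rangle\ge V(x^+)-V(y)-\frac12|x^+-x|^2$. Substituting in (6), we obtain

$$W_2^2(\mu_{k+1},\nu)\le W_2^2(\bar\mu_k,\nu)-2\big[\mathcal L(\mu_{k+1},\widehat\lambda_k)-\mathcal L(\nu,\widehat\lambda_k)\big]. \tag{14}$$

For $\nu=\mu^\star$, the bracket equals $h_{k+1}+\langle\bar\lambda_k-\lambda^\star+\bar c_k,c_{k+1}\rangle$. Item 2 follows on adding
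$$|\lambda_{k+1}-\lambda^\star|^2=|\bar\lambda_k-\lambda^\star|^2+2\langle\bar\lambda_k-\lambda^\star,c_{k+1}\rangle+|c_{k+1}|^2.$$

(3) By (13), the quantities $W_2(\bar\mu_k,\mu_{k+1})$, $|c_{k+1}|$ and $|\widehat\lambda_k-\lambda_{k+1}|$ are $O(\sqrt{e_k})$. The saddle inequality, (14) and boundedness therefore give, for each $\nu\in\operatorname{dom}\mathcal H$,
$$\Phi^\star-|\lambda^\star|\sqrt{e_k}\le\Phi(\mu_{k+1})\le\mathcal L(\nu,\lambda_{k+1})+C_\nu\sqrt{e_k}.$$
Taking $\nu=\mu^\star$ proves the rate. By Lemma B.1(3), any weak cluster point $(\mu,\lambda)$ satisfies $\mathcal C(\mu)=0$ and $\Phi(\mu)\le\mathcal L(\nu,\lambda)$ for all $\nu$. ∎

### C.2 Proof of Theorem 4.1

Here $\bar u_k=u_k$. Put
$$D_k=X_{k+1}-X_k,\qquad q_k=\mathbf AD_k=c_{k+1}-c_k,\qquad G_k=\nabla V(X_{k+1})-\nabla V(X_k).$$

**Summability.** Applying (12) to consecutive iterations gives, for $k\ge0$,

$$e_{k+1}+\tfrac\delta3\big(\|D_{k+1}-D_k\|^2+|q_k|^2+\|G_k\|^2\big)\le e_k. \tag{15}$$

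Hence $(e_k)$ is nonincreasing and $\sum|q_k|^2<\infty$. Lemma C.3(2) reads
$$E_{k+1}+2h_{k+1}+|c_k|^2\le E_k+|q_k|^2.$$
It follows that $E_k$ converges for every saddle point, the iterates are bounded, and $\sum_{k\ge1}(h_k+|c_k|^2)<\infty$.

For $k\ge1$, inequality (9) gives $\mathcal H(X_{k+1})-\mathcal H(X_k)\le\langle v_{k+1},D_k\rangle$. By (11) and the descent lemma for $V$,
$$\Phi(\mu_{k+1})-\Phi(\mu_k)\le-\tfrac12\|D_k\|^2-\langle\lambda_k+c_k,q_k\rangle.$$
Let $\ell_k=\mathcal L(\mu_k,\lambda_k)-\Phi^\star=h_k+\langle\lambda_k-\lambda^\star,c_k\rangle$, which tends to $0$. The last inequality and the multiplier update give
$$\ell_{k+1}-\ell_k\le-\tfrac12\|D_k\|^2+|c_{k+1}|^2-\langle c_k,q_k\rangle.$$
Since $c_k=c_{k+1}-q_k$ and $e_k\le\|D_k\|^2+|c_{k+1}|^2$, we conclude that

$$\ell_{k+1}+\tfrac12e_k\le\ell_k+2|c_{k+1}|^2+2|q_k|^2. \tag{16}$$

Thus $\sum e_k<\infty$, and monotonicity gives $ke_k\to0$. Item 2 follows from Lemma C.3.

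**Convergence.** Weak cluster points exist, and by Lemma C.3(3) they are saddle points. Let $(\mu',\lambda')$ and $(\mu'',\lambda'')$ be two of them, and let $E'$ and $E''$ be the limits of $E_k$ with these reference points. Applying (7) along a subsequence converging to the first gives
$$E''\ge E'+W_2^2(\mu',\mu'')+|\lambda'-\lambda''|^2.$$
The symmetric inequality also holds, so the two points coincide. This proves item 1.

**Translation invariance.** Taking $Y=X_k+tA^\top y$ in (8), for all $t\in\mathbb R$ and $y\in\mathbb R^m$, shows that $\mathbf Av_k=0$. Subtracting consecutive instances of (11) and applying $\mathbf A$ then gives
$$AA^\top(c_{k+1}+q_k)=-\mathbf A(D_{k+1}-D_k+G_k).$$
Since (1) is feasible, $c_{k+1}+q_k$ lies in the range of $A$, on which $AA^\top$ is invertible. By (15), there is therefore a constant $C_1$ such that
$$2|c_{k+1}|^2+2|q_k|^2\le C_1(e_k-e_{k+1}).$$
By (16), the sequence $B_k=\ell_k+C_1e_k$ satisfies $B_{k+1}+\frac12e_k\le B_k$. It tends to $0$, so $\sum_{j\ge k}e_j\le2B_k$.

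The partial sums of $(B_k)$ are bounded, because $h_k$, $e_k$ and $|c_k|^2$ are summable and
$$2\langle\lambda_k-\lambda^\star,c_k\rangle=|\lambda_k-\lambda^\star|^2-|\lambda_{k-1}-\lambda^\star|^2+|c_k|^2.$$
Hence $\sum_jje_j<\infty$. By monotonicity, $\frac14k^2e_k\le\sum_{k/2\le j\le k}je_j\to0$. Lemma C.3 gives item 3. ∎

### C.3 Proof of Theorem 4.2

The structure of $\mathcal H$ enters only through the following lemma. A tilde denotes an independent copy.

**Lemma C.4 (Two-particle inequality).** *Let $\mathcal H$ be as in Theorem 4.2, and let $v$ be a proximal subgradient at $X$. Let $g(x,\tilde x)\ge0$ be a bounded $C^1$ function with bounded gradient. With $Y=X-\tilde X$ and $g$ evaluated at $(X,\tilde X)$,*

$$\mathbb E\big[g\,\langle v-\tilde v,Y\rangle\big]+\beta\,\mathbb E\big[2d\,g+\langle\nabla_xg-\nabla_{\tilde x}g,Y\rangle\big]\ge0. \tag{17}$$

*Proof.* The left side is linear in $g$ and is unchanged when the arguments of $g$ are exchanged, so we may assume that $g$ is symmetric. By smooth cutoffs and dominated convergence, we may also assume that $g$ has compact support.

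Let $\mu$ be the law of $X$, and define
$$\zeta(x)=\int g(x,\tilde x)(x-\tilde x)\,\mathrm d\mu(\tilde x),\qquad X^t=X-t\zeta(X).$$
The field $\zeta$ is $C^1$ with compact support. For small $t>0$, the point $x-t\zeta(x)$ is the barycenter of the probability measure
$$\Big(1-t\int g(x,\cdot)\,\mathrm d\mu\Big)\delta_x+t\,g(x,\cdot)\mu.$$
For convex Lipschitz $\phi$, Jensen's inequality and the symmetry of $g$ give
$$\mathbb E\phi(X^t)\le\mathbb E\phi(X)+t\,\mathbb E\big[g\,(\phi(\tilde X)-\phi(X))\big]=\mathbb E\phi(X).$$
Hence $\mathcal G(X^t)\le\mathcal G(X)$.

If $\beta>0$, then $\operatorname{Ent}(X)$ is finite. For small $t$ the map $\mathrm{Id}-t\zeta$ is a diffeomorphism, so
$$\operatorname{Ent}(X^t)-\operatorname{Ent}(X)=-\mathbb E\log\det(I-t\nabla\zeta(X))=t\,\mathbb E\operatorname{div}\zeta(X)+O(t^2).$$
Testing (8) with $X^t$ and letting $t\downarrow0$ gives $\langle v,\zeta(X)\rangle+\beta\,\mathbb E\operatorname{div}\zeta(X)\ge0$, that is,
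$$\mathbb E[g\langle v,Y\rangle]+\beta\,\mathbb E[d\,g+\langle\nabla_xg,Y\rangle]\ge0.$$
Adding the same inequality with the two copies exchanged proves (17). ∎

Put $Y_k=X_k-\tilde X_k$. We will show that

$$\lim_{r\to\infty}\limsup_{k\to\infty}\mathbb E(|Y_k|^2-r^2)_+=0. \tag{18}$$

By Jensen's inequality, (18) then also holds with $X_k-\mathbb EX_k$ in place of $Y_k$. Since the means are bounded, $(|X_k|^2)$ is uniformly integrable. The theorem then follows from Theorem 4.1 and Lemma B.1(4).

Below, $c$ and $C$ denote positive constants independent of $k$ and of the radius $R>0$.

**Step 1: growth of the tails.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define
$$\varphi_R(y)=\int_0^{|y|}s\,\chi(s/R)\,\mathrm ds.$$
This function is convex, nondecreasing in $|y|$ and nonincreasing in $R$. It satisfies
$$\nabla\varphi_R(y)=\chi(|y|/R)\,y,\qquad(|y|^2-4R^2)_+\le2\varphi_R(y)\le|y|^2\mathbf 1_{\{|y|>R\}}.$$
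Since $P_k$ is 1-Lipschitz and $Z_{k+1}=X_{k+1}+v_{k+1}$,
$$\varphi_R(Y_k)\ge\varphi_R(Z_{k+1}-\tilde Z_{k+1})\ge\varphi_R(Y_{k+1})+\chi(|Y_{k+1}|/R)\,(v_{k+1}-\tilde v_{k+1})\cdot Y_{k+1}.$$
Take expectations and apply (17) with $g=\chi(|x-\tilde x|/R)$. The integrand multiplying $\beta$ is at most $C\mathbf 1_{\{|Y|>R\}}$, so

$$\mathbb E\varphi_R(Y_{k+1})\le\mathbb E\varphi_R(Y_k)+C\beta\,\mathbb P(|Y_{k+1}|>R). \tag{19}$$

If $\beta=0$, then $\sup_k\mathbb E\varphi_R(Y_k)\le\mathbb E\varphi_R(Y_0)\to0$ as $R\to\infty$, which proves (18). Assume from now on that $\beta>0$.

**Step 2: a small residual forces small tails.** For $k\ge1$, set $\epsilon_k=\sqrt{e_{k-1}}+1/k$. By Appendix C.2, this sequence is positive, decreasing and square summable, and $\|w_k\|\le\sqrt{17}\,\epsilon_k$. We claim that

$$\mathbb P(|Y_k|>R)\le C\big(\epsilon_kR^{-1}+R^{-4}\big)\qquad(k\ge1,\ R>0). \tag{20}$$

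For $0\le g\le1$, monotonicity of $\nabla V$ and boundedness of $\|X_k\|$ give
$$\mathbb E[g\langle v_k-\tilde v_k,Y_k\rangle]\le\mathbb E[g\langle w_k-\tilde w_k,Y_k\rangle]\le C\epsilon_k.$$
Fix a unit vector $a$, put $T=a\cdot X_k$, and choose
$$g(x,\tilde x)=f(a\cdot x)\,\sigma(a\cdot\tilde x),\qquad f(t)=\frac{t_+^3}{R^3+t_+^3},\qquad\sigma(t)=\frac1{1+\exp(-t)}.$$
Then (17) yields
$$\mathbb E\big[f(T)\sigma'(\tilde T)(T-\tilde T)\big]\le C\epsilon_k+2d\,\mathbb Ef(T)+\mathbb E\big[f'(T)\sigma(\tilde T)(T-\tilde T)\big].$$
The second moments are bounded, so $\mathbb E|\tilde T|\le C$. By Chebyshev's inequality, $\mathbb E\sigma'(\tilde T)\ge c>0$. Using independence, $f'\ge0$ and $0\le tf'(t)\le3f(t)$, we obtain
$$c\,\mathbb E[Tf(T)]\le C\epsilon_k+C\,\mathbb E[f(T)+f'(T)].$$

With these constants, set $t_0=\max\{1,8C/c\}$. For $t\ge t_0$ we have $C(f+f')\le4Cf\le\frac c2tf$, so this part of the expectation can be absorbed into the left side. For $t\le t_0$ we have $f+f'\le(t_0^3+3t_0^2)R^{-3}$. Consequently,
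$$\tfrac R2\,\mathbb P(T\ge R)\le\mathbb E[Tf(T)]\le C(\epsilon_k+R^{-3}).$$
A union bound over the $2d$ signed coordinate directions and the two copies, applied with radius $R/(2\sqrt d)$, gives (20).

**Step 3: a moving radius.** Fix $\tau,R>0$ and $K\ge1$. The radii $R_k=\max\{R,\tau/\epsilon_k\}$ are nondecreasing and eventually equal $\tau/\epsilon_k$. By (19) and (20),
$$\mathbb E\varphi_{R_{k+1}}(Y_{k+1})\le\mathbb E\varphi_{R_k}(Y_k)+C_\tau\epsilon_{k+1}^2,$$
where $C_\tau$ does not depend on $R$ or $k$. Summing gives
$$\limsup_k\mathbb E\varphi_{\tau/\epsilon_k}(Y_k)\le\mathbb E\varphi_R(Y_K)+C_\tau\sum_{k>K}\epsilon_k^2.$$
Letting $R\to\infty$ and then $K\to\infty$ shows that the left side is zero.

Now fix $r>0$. For all large $k$, (20) gives
$$\begin{aligned}\mathbb E(|Y_k|^2-r^2)_+&\le\int_r^{2\tau/\epsilon_k}2s\,\mathbb P(|Y_k|>s)\,\mathrm ds+2\,\mathbb E\varphi_{\tau/\epsilon_k}(Y_k)\\&\le4C\tau+Cr^{-2}+o(1).\end{aligned}$$
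Here $C$ is the constant in (20), which does not depend on $\tau$. Letting $k\to\infty$, then $\tau\downarrow0$, and then $r\to\infty$ proves (18). ∎

### C.4 Proof of Theorem 4.4

By Lemma B.1(3), the set of saddle points is sequentially weakly closed, and $N$ attains its minimum $N^\dagger$ on it. Let $(\mu^\dagger,\lambda^\dagger)$ be any minimizer and use it as the reference point of $E$. Write $N_k=N(\mu_k,\lambda_k)$.

**Residual bound.** We use the standard potential for Halpern's iteration (Lieder, 2021; Diakonikolas, 2020):
$$\Lambda_k=k(k+1)\|r_k\|_*^2+2(k+1)\langle r_k,\bar u_k\rangle_*.$$
Inequality (12) gives $\|u_{k+2}-u_{k+1}\|_*\le\|\bar u_{k+1}-\bar u_k\|_*$, or equivalently
$$\|r_{k+1}-r_k\|_*^2\le2\langle r_{k+1}-r_k,\bar u_{k+1}-\bar u_k\rangle_*.$$
Since $(k+2)\bar u_{k+1}=(k+1)(\bar u_k-r_k)$, we have
$$\bar u_{k+1}-\bar u_k=-r_k-\frac{\bar u_{k+1}}{k+1}=-\frac{(k+1)r_k+\bar u_k}{k+2}.$$
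Pair the first expression with $r_{k+1}$ and the second with $r_k$. This gives
$$\|r_{k+1}\|_*^2+\frac2{k+1}\langle r_{k+1},\bar u_{k+1}\rangle_*\le\frac k{k+2}\|r_k\|_*^2+\frac2{k+2}\langle r_k,\bar u_k\rangle_*,$$
which is $\Lambda_{k+1}\le\Lambda_k$.

For each $k$, convexity of $\mathcal H$ lets us choose $X_k^\dagger\sim\mu^\dagger$ so that $(X_{k+1},X_k^\dagger)$ is a convex pair. By the saddle inequality and the descent lemma, $-\nabla V(X_k^\dagger)-A^\top\lambda^\dagger$ is a proximal subgradient at $X_k^\dagger$. With this vector, (11) is a lifted step from $u_k^\dagger=(X_k^\dagger,\lambda^\dagger)$ to itself. By (10) and (12), $\|u_{k+1}-u_k^\dagger\|_*\le\|\bar u_k-u_k^\dagger\|_*$, that is,

$$\|r_k\|_*^2\le2\langle r_k,\bar u_k-u_k^\dagger\rangle_*. \tag{21}$$

The representative $u_k^\dagger$ changes with $k$. Because the anchor is a Dirac mass, we only need the bound $\|u_k^\dagger\|_*\le\sqrt{N^\dagger}$, which holds for every representative.

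Put $y=(k+1)\|r_k\|_*$. By (21), $\Lambda_k\ge y^2-2y\sqrt{N^\dagger}$ and $\|r_0\|_*\le2(\sqrt{N_0}+\sqrt{N^\dagger})$. Therefore
$$\big(y-\sqrt{N^\dagger}\big)^2\le N^\dagger+\Lambda_0\le N^\dagger+2\|r_0\|_*\sqrt{N_0}\le\big(\sqrt{N^\dagger}+2\sqrt{N_0}\big)^2.$$
Hence
$$e_k\le\frac{4\big(\sqrt{N_0}+\sqrt{N^\dagger}\big)^2}{(k+1)^2}.$$
Applying Lemma C.3(1) and undoing the normalization gives (5).

**Strong convergence.** Apply the identity
$$|\theta x-y|^2=\theta|x-y|^2+(1-\theta)(|y|^2-\theta|x|^2)$$
to the multipliers, and integrate it against an optimal plan between $\mu_k$ and $\mu^\dagger$. This gives
$$E(\bar\mu_k,\bar\lambda_k)\le\theta_kE_k+(1-\theta_k)(N^\dagger-\theta_kN_k).$$
By Lemma C.3(2) and (13), for $k\ge1$,

$$(k+1)E_{k+1}\le kE_k+\tau_k,\qquad\tau_k:=N^\dagger-\theta_kN_k+4(k+1)e_k. \tag{22}$$

The sequence $(\tau_k)$ is bounded above, so $(E_k)$ is bounded. Lemma C.3(3) now gives the objective rate and shows that all weak cluster points are saddle points.

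By lower semicontinuity of $N$ and minimality of $N^\dagger$, we have $\liminf_kN_k\ge N^\dagger$. Thus $\limsup_k\tau_k\le0$. Summing (22) and dividing by $k+1$ gives $E_k\to0$. The minimizer of $N$ was arbitrary and the sequence has only one limit, so the minimizer is unique. ∎

## D Construction of the counterexamples

We keep the normalization $\gamma=\rho=1$.

### D.1 Proof of Theorem 5.1

Take $d=m=1$, $V(x)=Lx^2/2$, $b=0$ and $A=\sqrt s$, where $s=\|A\|^2$.

**Case $L>1$.** Let $\mathcal H=\operatorname{Ent}$. The unique solution is $\mathcal N(0,1/L)$, with multiplier $0$.

Among laws with second moment $\sigma^2$, the Gaussian $\mathcal N(0,\sigma^2)$ minimizes both the entropy and the distance to $\mathcal N(0,\tau^2)$. The JKO step therefore maps $\mathcal N(0,\tau^2)$ to $\mathcal N(0,\sigma^2)$, where $\sigma$ minimizes $-\log\sigma+\frac12(\sigma-\tau)^2$.

Starting from $(\mathcal N(0,1),0)$, we obtain $\lambda_k=0$ and $\mu_k=\mathcal N(0,\sigma_k^2)$, with
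$$\sigma_{k+1}-1/\sigma_{k+1}=(L-1)\sigma_k>0.$$
Thus $\sigma_k^2\ge1>1/L$ for all $k$, and $\mu_k$ does not converge weakly to the solution.

**Case $2L+3s\ge4$.** Let $\mathcal H=0$ and $\mu_0=\delta_{x_0}$. Then $\mu_k=\delta_{x_k}$, with
$$x_{k+1}=(1-L-s)x_k-\sqrt s\,\lambda_k,\qquad\lambda_{k+1}=\lambda_k+\sqrt s\,x_{k+1}.$$
The iteration matrix has trace $2-L-2s$ and determinant $1-L-s$. Its characteristic polynomial takes the value $4-2L-3s\le0$ at $-1$, so it has a real eigenvalue that is at most $-1$. The sequence started at a corresponding eigenvector does not converge. ∎

*Remark D.1.* Fix $k\ge1$, and take $L=0$ and $s=1/(k+1)$ in the last recursion. The determinant is $1-s$, so some unit initial vector gives
$$\mathcal R_k^2=s(x_k^2+\lambda_k^2)\ge s(1-s)^k\ge\frac1{3(k+1)}.$$
The instance-uniform bound (5) is therefore false without anchoring.

### D.2 Proof of Theorem 5.2

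We construct a proximal point sequence in the positive cone of $\ell^2$ and then embed it isometrically in $\mathcal P_2(\mathbb R)$. The slow rotation through successive coordinate planes comes from the Hilbert-space examples of Baillon (1978) and Hundal (2004).

**Step 1: a polygonal path.** Let $(\mathsf e_i)_{i\ge1}$ be the standard basis of $\ell^2$. Divide the quarter circle from $\mathsf e_i$ to $\mathsf e_{i+1}$ into $2^i$ equal arcs, and list all division points in order as $p_0=\mathsf e_1,p_1,\dots$. The angles $\alpha_n$ between $p_n$ and $p_{n+1}$ lie in $(0,\pi/4]$ and are square summable. Define
$$s_0=1,\qquad s_{n+1}=s_n\cos^2\alpha_n,\qquad y_n=s_np_n,\qquad a_n=y_n-y_{n+1}.$$
Then $s_n\downarrow s_\infty>0$ and $y_n\rightharpoonup0$.

Let $\tau_n$ be the forward unit tangent at $p_{n+1}$ to the arc from $p_n$ to $p_{n+1}$. Then
$$a_n=s_n(\cos\alpha_n-\cos^2\alpha_n)\,p_{n+1}-s_n\sin\alpha_n\,\tau_n.$$
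If this arc lies on the $i$th quarter circle, every later point either lies further along that quarter circle, or has zero $i$th coordinate and nonnegative $(i+1)$th coordinate. Hence $\langle\tau_n,y_j\rangle\ge0=\langle\tau_n,y_{n+1}\rangle$ for $j\ge n+2$. For such $j$,

$$\langle a_n,y_{n+1}-y_j\rangle\ge\kappa_n:=s_n(\cos\alpha_n-\cos^2\alpha_n)(s_{n+1}-s_{n+2})>0. \tag{23}$$

**Step 2: a convex function.** Choose positive integers $M_n$ with
$$M_{n+1}\ge2M_n,\qquad\frac8{M_{n+1}}\le\frac{\min\{\kappa_n,\|a_n\|^2\}}{M_n}.$$
Define
$$F_n=\sum_{j\ge n}\frac{\|a_j\|^2}{M_j}\le\frac8{M_n},\qquad l_n(x)=F_n+\frac{\langle a_n,x-y_n\rangle}{M_n},\qquad F=\sup_nl_n.$$
We have $l_n(y_j)\le F_j$ for all $n$ and $j$:

- For $j\in\{n,n+1\}$, equality holds.
- For $j\ge n+2$, (23) gives $l_n(y_j)\le F_{n+1}-\kappa_n/M_n\le0$.
- For $j<n$, we have $l_n(y_j)\le F_n+4/M_n\le F_{n-1}\le F_j$.

Thus $F$ is finite, convex and 2-Lipschitz, and it equals $l_n$ on the segment $[y_n,y_{n+1}]$. Since $l_n\to0$ pointwise, $F\ge0$. Weak lower semicontinuity then gives $F(0)=0$.

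The vector $a_n/M_n$ is a subgradient of $F$ at every point of $[y_n,y_{n+1}]$. The sequence $x_0=y_0$, $x_{k+1}=\operatorname{prox}_F(x_k)$ therefore traverses the $n$th segment in $M_n$ equal steps. Its coordinates lie in $[0,1]$, it tends weakly to $0$, and $\|x_k\|\ge s_\infty/\sqrt2$. It has no Cauchy subsequence.

**Step 3: the embedding.** The quantile map $\mu\mapsto Q_\mu$ is an isometry from $\mathcal P_2(\mathbb R)$ onto the nondecreasing functions in $L^2(0,1)$. Put $t_i=2^{-i}$ and
$$I_0=(0,1),\qquad I_i=\big(1-(t_1\cdots t_i)^2,\,1\big),\qquad\omega_i=|I_i|^{-1/2}\mathbf 1_{I_i}.$$
For $j<i$ we have $\langle\omega_i,\omega_j\rangle=t_{j+1}\cdots t_i$. Hence the functions
$$\psi_i=\frac{\omega_i-t_i\omega_{i-1}}{\sqrt{1-t_i^2}},\qquad i\ge1,$$
are orthonormal and have mean zero.

Let $Q^\circ=\sum_{i\ge1}t_i\omega_{i-1}/\sqrt{1-t_i^2}$, which belongs to $L^2(0,1)$, and define the affine isometry
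$$\iota(x)=Q^\circ+\sum_ix^{(i)}\psi_i=\sum_i\frac{x^{(i)}\omega_i+(1-x^{(i)})\,t_i\omega_{i-1}}{\sqrt{1-t_i^2}}.$$
The function $\iota(x)$ is nondecreasing whenever all coordinates $x^{(i)}$ lie in $[0,1]$. The affine map $\Pi Q=(\langle Q-Q^\circ,\psi_i\rangle)_i$ is a 1-Lipschitz left inverse of $\iota$.

Set $\mathcal H(\mu)=F(\Pi Q_\mu)$ and $b=A\int_0^1Q^\circ$, where $A>0$ is the normalized constraint coefficient. The functional $\mathcal H$ is Lipschitz and translation invariant. It is convex along generalized geodesics, because comonotone couplings interpolate quantile functions linearly. The law with quantile function $Q^\circ$ is feasible and minimizes $\mathcal H$, so it forms a saddle point with multiplier $0$. Thus Assumption 2.1 holds.

Start from $Q_{\mu_0}=\iota(x_0)$ and $\lambda_0=0$. Suppose that $Q_{\mu_k}=\iota(x_k)$ and $\lambda_k=0$. Then $\mu_k$ is feasible and $P_k=\mathrm{Id}$. The JKO objective satisfies
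$$F(\Pi Q)+\tfrac12\|Q-\iota(x_k)\|^2\ge F(\Pi Q)+\tfrac12\|\Pi Q-x_k\|^2\ge F(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2,$$
with equality at the quantile function $Q=\iota(x_{k+1})$. Hence $Q_{\mu_{k+1}}=\iota(x_{k+1})$ and $\lambda_{k+1}=0$.

By induction, $W_2(\mu_j,\mu_k)=\|x_j-x_k\|$ for all $j$ and $k$. Therefore $(\mu_k)$ has no $W_2$-convergent subsequence. ∎
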